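# Deep GELU Networks Learn Targets That Two-Layer Networks Cannot Weakly Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malach, Yehudai, Shalev-Shwartz and Shamir showed that, in fixed dimension, gradient descent on a deep network learns only targets that three-layer networks weakly approximate. We ask whether the third layer is ever needed. We show that it is, already for a fully connected GELU network with variance-preserving Gaussian initialization. On Gaussian inputs in $\mathbb R^d$, there is a target that such a network, of depth $\Theta(\log d)$, learns in polynomial time to any inverse-polynomial hinge loss. No two-layer network of polynomial size does noticeably better on this target than the zero function. For a second input distribution the gap is exponential. The cause is the instability of the GELU variance map, which makes a random network magnify small differences in the norm of its input. The same training procedure fails if GELU is replaced by ReLU, or if the depth is $o(\log d)$. Finally, three layers of polynomial size suffice in every dimension, so three is the exact answer.

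## 1 Introduction

Depth separation results exhibit functions that deep networks express efficiently and shallow networks do not. Such a result explains the success of depth only if the separating function can also be learned. Malach and Shalev-Shwartz (2019) conjectured that the two demands conflict: gradient methods should fail whenever shallow networks cannot approximate the target.

Malach et al. (2021a) made this precise. A class *weakly approximates* a target if it beats the zero predictor by an inverse polynomial. An algorithm *weakly depends* on a class if it learns only targets that the class weakly approximates. They showed that gradient descent weakly depends on three-layer networks whose width is exponential in the input dimension.

The number three enters their proof through a particular way of approximating Lipschitz functions. In fixed dimension two layers would do as well, so the third layer looks like an artifact. We ask whether it still is one in high dimension:

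> *Can gradient descent on an ordinary, randomly initialized network learn a target that two-layer networks cannot even weakly approximate?*

The answer is yes, and it depends on the activation. We prove the following.

1. **Deep GELU networks magnify the norm.** With $\Theta(\log(1/H))$ layers, gradient descent competes with every polynomial of logarithmic degree and polynomially bounded coefficients in $(\|x\|^2-1)/H$. The cost is polynomial in $1/H$ (Theorem 1).
2. **A strong separation that is learnable.** GELU networks learn, in polynomial time, a target on Gaussian inputs whose weak approximation by two-layer networks requires size $d^{\Omega(\log d/\log\log d)}$. On a mixture of spheres, the required size is $e^{\Omega(d)}$ (Theorem 2).
3. **Activation and depth both matter.** ReLU networks need quasi-polynomial and exponential time, respectively, on these targets. Smooth networks of depth $o(\log d)$ need super-polynomial time (Theorem 3).
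4. **Three layers suffice.** With a Gaussian first layer, gradient descent weakly depends on three-layer networks of size polynomial in $d$ (Theorem 4).

The first two items are the main results. The last two mark their limits.

### 1.1 Related Works

**Separation results.** Eldan and Shamir (2016) and Daniely (2017a) separated two layers from three. Bortolotto et al. (2026) did so for radial functions under the Gaussian measure, using the small correlation between ridge functions and radial functions of high degree. Our two-layer lower bound rests on the same phenomenon. These works do not address learning.

**Learnable separations.** Safran and Lee (2022), Ren et al. (2023), Nichani et al. (2023) and Dandi et al. (2025) give targets that deeper networks learn and two-layer networks cannot approximate accurately. Ren et al. (2026) separate logarithmic depth from constant depth with bounded spectral norms, at constant $L^2$ error. These results use tailored architectures, frozen layers or layerwise training. Their lower bounds exclude accurate approximation, in some cases with unrestricted weights. We bound the weights, but exclude even weak approximation, and we train all layers of a plain network with one step size.

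**Random deep networks.** The variance map was studied by Poole et al. (2016), and the kernels of random networks by Daniely et al. (2016). Bietti and Bach (2021) showed that, on the sphere, ReLU kernels of any fixed depth have essentially the approximation power of shallow ones. The instability of the GELU variance map is known and is usually treated as a defect (Roberts et al., 2022; see also Caesar, 2026). We know of no earlier use of it to obtain a learning guarantee. Our reduction of training to a convex problem follows Daniely (2017b).

**Hardness of learning with gradient descent.** Malach et al. (2021b) and Abbe et al. (2022, 2024) show, in various settings, that learning requires correlation with the target at initialization. Theorems 3 and 4 use a version of this principle for noiseless gradient descent.

## 2 Definitions and Notations

### 2.1 Preliminaries

All input distributions $\mathcal D$ are supported on $\{x\in\mathbb R^d:\|x\|\le2\}$, and targets $f$ take values in $\{\pm1\}$. We use the hinge loss:
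$$\ell(y,\hat y)=\max\{0,1-y\hat y\},\qquad L_{f(\mathcal D)}(g)=\mathbb E_{x\sim\mathcal D}\,\ell(f(x),g(x)).$$
The zero function has loss $1$.

A two-layer network has one hidden layer, and a three-layer network has two. Both have biases and an affine output. The *size* of such a network is the maximum of its width and the magnitudes of its parameters.

We write $\bar x=(x,1)$. The variable $Z$ is a standard Gaussian, with distribution function $\Phi$. The GELU activation is $\sigma(z)=z\Phi(z)$. A nonzero activation is *smooth* if $\sigma(0)=0$ and each derivative of positive order is bounded. GELU, SiLU and tanh are smooth.

For a polynomial $P$, $\|P\|_1$ is the sum of the magnitudes of its coefficients. The letters $C,c$ denote positive constants that depend at most on the activation and may change between occurrences. *Negligible* means $d^{-\omega(1)}$. Statements about sequences refer to all sufficiently large $d$.

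**Definition 1.** The *standard network* with activation $\sigma$, $n$ hidden layers and width $m>d$ is
$$h_0=\bar x,\qquad z_i=W_ih_{i-1},\qquad h_i=\sigma(z_i),\qquad g_\theta(x)=\langle a,h_n\rangle .$$
It is initialized with $a=0$ and independent entries, distributed as $\mathcal N(0,1/2)$ in $W_1$ and as $\mathcal N(0,\gamma/m)$ in $W_2,\dots,W_n$. Here $\gamma=1/\mathbb E\,\sigma(Z)^2$.

At large width, this scaling gives unit inputs preactivations of variance one in every layer. For ReLU it is He's rule $\gamma=2$. Gradient descent updates all the parameters $\theta=(W,a)$ by
$$\theta_{t+1}=\theta_t-\eta\,\mathbb E_x\nabla_\theta\,\ell(f(x),g_{\theta_t}(x)).$$
SGD replaces the expectation by one fresh example.

### 2.2 Weak Approximation and Weak Dependence

The following notions are those of Malach et al. (2021a), with the dimension as the growing parameter.

**Definition 2.** Consider a sequence $(f_d,\mathcal D_d)$.

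- A class *weakly approximates* it if the class contains hypotheses of loss at most $1-1/\mathrm{poly}(d)$.
- Gradient descent *weakly learns* it if it reaches such a loss with probability at least $1/\mathrm{poly}(d)$. The number of parameters, the number of steps $T$ and the step size must be polynomially bounded.
- Gradient descent *weakly depends* on a class if the class weakly approximates every sequence that gradient descent weakly learns.

## 3 Deep GELU Networks Magnify the Input Norm

Fix a small $H>0$ and define the magnified norm
$$\tau(x)=(\|x\|^2-1)/H .$$
A polynomial of degree $k$ in $\tau$ has coefficients of order $H^{-k}$ as a polynomial in $\|x\|^2$. Our first theorem shows that a deep GELU network pays only $\mathrm{poly}(2^k/H)$ for it.

**Theorem 1.** There is a constant $C_0$ such that, for every $H\le1/C_0$, there is a number of hidden layers $n=\Theta(\log(1/H))$ with the following property.

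Let $P$ have degree $k$ and $\|P\|_1\le B$, where $B\ge1$. Let $\epsilon\in(0,1/2)$ and put $R=2^kB/(H\epsilon)$. Let $(f,\mathcal D)$ be any pair with $\mathbb P(|\tau|>1)\le R^{-C_0}$, and let $m\ge\max\{d+1,R^{C_0}\}$.

Then there are $\eta\le1$ and $T\le R^{C_0}$, depending only on $R$ and $m$, such that with probability at least $1-\epsilon$ over the initialization, gradient descent on the standard GELU network satisfies
$$L_{f(\mathcal D)}(g_{\theta_T})\le\mathbb E\big[\ell(f(x),P(\tau(x)))\,\mathbf 1_{|\tau|\le1}\big]+\epsilon .$$
For SGD the same bound holds in expectation over the examples.

The proof is in Appendix B, and the idea is as follows. In a wide network, the variance of the preactivations evolves by the map
$$\Psi(q)=\gamma\,\mathbb E\,\sigma(\sqrt qZ)^2 ,$$
starting from $1+H\tau/2$. The initialization makes $1$ a fixed point. For ReLU, $\Psi$ is the identity. For GELU, $\Psi'(1)>1$, so each layer stretches the window $|\tau|\le1$. After $\Theta(\log(1/H))$ layers the window has constant length.

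The inverse of this magnification is holomorphic and bounded on a disc that does not depend on $H$. It remains to read a holomorphic function of the variance out of the last hidden layer. We take each output weight to be a function of the corresponding row sum of $W_n$, and find that function by solving a first-order differential equation.

## 4 Gradient Descent Does Not Weakly Depend on Two-Layer Networks

### 4.1 Two Learnable Examples of Strong Separation

Let $J=\lfloor\log d/\log\log d\rfloor$. Each example comes with a hardness parameter $K$.

**Gaussian inputs.** Let $\mathcal D$ be $\mathcal N(0,I_d/d)$ conditioned on $\|x\|\le2$, which discards probability $e^{-\Omega(d)}$. Put $H=\log d/\sqrt d$. Let $P_d$ minimize $\mathbb E[|P(\tau)|\mathbf 1_{|\tau|\le1}]$ among monic polynomials of degree $J$. The target is $f(x)=\operatorname{sign}P_d(\tau(x))$, and $K=d^J$.

**Concentric spheres.** Let $Y=\{0,\dots,J\}\cup\{di^2:1\le i\le d\}$, and for $y\in Y$ put
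$$w_y=\prod_{y'\in Y\setminus\{y\}}(y-y')^{-1}.$$
Draw $y$ with probability proportional to $|w_y|$, and then draw $x$ uniformly from the sphere $\|x\|^2=1+yd^{-4}$. The label is $\operatorname{sign}w_y$, so it alternates from one sphere to the next. Here $K=e^d$.

**Theorem 2.** In both examples the following hold, for an absolute constant $c>0$ and every fixed $b>0$.

1. Gradient descent on a standard GELU network with $\Theta(\log d)$ hidden layers and polynomial width reaches loss at most $d^{-b}$ in polynomially many steps, with probability at least $1-d^{-b}$.
2. Every two-layer network of size at most $K^c$, with any activation satisfying $|\sigma(z)|\le1+|z|$, has loss at least $1-K^{-c}$.
3. Some three-layer ReLU network of polynomial size has loss at most $d^{-b}$.

In the terminology of Malach et al. (2021a), parts 2 and 3 say that the targets *strongly separate* two layers from three. Every strong separation exhibited in that paper comes with a hardness result for learning. Part 1 shows that these two are learnable.

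The proof is in Appendix C. On a thin window containing almost all the mass, each target is orthogonal to low-degree polynomials in $\|x\|^2$. The spherical average of a neuron is, up to an exponentially small error, holomorphic in $\|x\|^2$ on a disc of constant radius. On the window it is therefore very close to such a polynomial.

### 4.2 The Roles of the Activation and the Depth

**Theorem 3.** In both examples the following hold, for an absolute constant $c>0$.

1. Consider a standard ReLU network with $n\le c\log K$ and $m\le K^c$. If $\eta T\le K^c$, then with probability at least $1-K^{-c}$, every iterate of gradient descent has loss at least $1-K^{-c}$.
2. For every smooth activation, gradient descent on standard networks with $n=o(\log d)$ does not weakly learn the target.

The proof is in Appendix D. It shows that the last hidden layer has negligible correlation with the target, and that gradient descent then stays near its initialization.

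**Remark.** The depths in part 1 include the depth at which GELU succeeds. A standard ReLU network of that depth also contains the network of Theorem 2(3), since it can carry a constant neuron through its layers. Thus GELU and ReLU are exponentially separated in training time on a target that both can express.

## 5 Three Layers Always Suffice

One might hope that another activation or architecture forces a fourth layer. We rule this out under a regularity condition.

**Definition 3.** Consider a model $g_\theta(x)=\langle a,h_W(x)\rangle$ initialized at $a=0$ and $W=W^0$. The coordinates of $W^0$ are independent centered Gaussians with standard deviations at least $1/\Lambda$. The model is *$(\Lambda,\zeta)$-regular* if the following hold for inputs of norm at most $2$.

- **(R1)** With probability at least $1-\zeta$, for all $x$, the map $W\mapsto h_W(x)$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on the ball $B_{1/\Lambda}(W^0)$. The Jacobian used by gradient descent has norm at most $\Lambda$ there.
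- **(R2)** For each $x$ and $r\le1/\Lambda$, with probability at least $1-\zeta-\Lambda r$, this Jacobian is the true derivative and is $\Lambda$-Lipschitz on $B_r(W^0)$.
- **(R3)** $\mathbb E\|h_{W^0}(x)\|^2\le\Lambda^2$ and $\mathbb E\|h_{W^0}(x)-h_{W^0}(x')\|^2\le\Lambda^2\|x-x'\|^2$.

Appendix A shows that standard ReLU and smooth networks of depth $O(\log d)$ and polynomial width are regular, with $\Lambda$ polynomial and $\zeta$ negligible.

**Theorem 4.** Consider $(\Lambda,\zeta)$-regular models with $\Lambda$ polynomial and $\zeta$ negligible. Suppose that $W=(W_1,W')$ and $h_W(x)=F(W_1\bar x,W')$, where the entries of $W_1$ are identically distributed at initialization. Then gradient descent on these models weakly depends on three-layer ReLU networks of polynomial size.

The proof, in Appendix E, uses only that the kernel of the initial features is Lipschitz and rotation invariant. Together with Theorem 2, it answers our question.

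**Corollary 5.** Gradient descent on standard GELU networks of depth $O(\log d)$ weakly depends on three-layer networks of polynomial size. It does not weakly depend on two-layer networks of polynomial size.

## 6 Discussion and Future Work

The third layer in the theorem of Malach et al. (2021a) is necessary in high dimension. In our examples it is needed to resolve the norm of the input, which a deep random GELU network does without training. The hidden weights barely move, so the benefit of depth comes from the initialization.

Our results have several limitations.

- They concern the hinge loss. Thresholding the output acts as an extra layer: thresholded two-layer networks approximate indicators of balls, and some of these correlate with our targets.
- The output layer starts at zero, and the standard network has biases only in its first layer.
- Theorems 3 and 4 concern population gradients without normalization.
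- The exponents of our polynomials are large, and we make no claim about practical sizes.

Two questions remain open. Does a stable variance map, as for tanh, imply weak dependence on two-layer networks at every depth? And which depth replaces three for convolutional networks, where each patch carries its own variance?

## Appendix A. Regularity of Standard Networks

**Lemma 6.** A standard network with ReLU or a smooth activation is $(C^nm^2,\,Cne^{-cm})$-regular. Moreover, with probability at least $1-ne^{-m/2}$, for all $\|x\|\le2$, the map $W\mapsto h_n(x)/\sqrt m$ is bounded by $C^n$ and $C^n$-Lipschitz on $B_1(W^0)$.

*Proof.* A standard Gaussian matrix with at most $m$ rows and columns has operator norm at most $3\sqrt m$, except with probability $e^{-m/2}$. So with the stated probability, $\|W_1\|_{\rm op}\le C\sqrt m$ and $\|W_i\|_{\rm op}\le C$ for $i\ge2$, throughout $B_1(W^0)$.

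For smooth $\sigma$, differentiate along a unit direction $V$ in parameter space:
$$z_i'=W_ih_{i-1}'+V_ih_{i-1},\qquad z_i''=W_ih_{i-1}''+2V_ih_{i-1}'.$$
We also have $\|h_i\|\le C\|z_i\|$, $\|h_i'\|\le C\|z_i'\|$ and $\|h_i''\|\le C(\|z_i''\|+\|z_i'\|^2)$. Induction gives
$$\|z_i\|,\ \|z_i'\|\le C^i\sqrt m,\qquad\|z_i''\|\le C^im.$$
This proves (R1), (R2) and the last claim.

For ReLU, the first-order bounds hold for difference quotients and for back-propagation. The second-order bound holds on $B_r(W^0)$ if no preactivation vanishes there. For this it suffices that all of them exceed $C^n\sqrt m\,r$ in magnitude at $W^0$.

Given the earlier layers, the coordinates of $z_i$ are i.i.d. $\mathcal N(0,\hat q_i)$, where
$$\hat q_1=\|\bar x\|^2/2,\qquad \hat q_{i+1}=\gamma\|h_i\|^2/m. \tag{1}$$
We have $\hat q_1\ge1/2$. By a Chernoff bound, $\hat q_{i+1}\ge\hat q_i/2$ except with probability $e^{-cm}$. When $\hat q_i\ge2^{-i}$, the conditional density of each coordinate of $z_i$ is at most $2^{i/2}$. A union bound over the $nm$ neurons gives (R2).

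Finally, (R3) follows by induction from $\mathbb E\|W_1v\|^2=m\|v\|^2/2$, from $\mathbb E\|W_iv\|^2=\gamma\|v\|^2$ for $i\ge2$, and from the Lipschitz property of $\sigma$. ∎

## Appendix B. Proof of Theorem 1

In this appendix $\sigma$ is GELU, so $|\sigma(z)|\le|z|$ and $|\sigma'|\le5/4$. The constants $C$ do not depend on $C_0$, which is chosen last. Gaussian integration by parts gives
$$M(q):=\mathbb E\,\sigma(\sqrt qZ)=\frac q{\sqrt{2\pi(1+q)}}.$$
Define
$$\rho(q)=\frac{\gamma M(q)^2}{1+\Psi(q)} .$$
Writing $\Psi$ as an integral against the $\mathcal N(0,q)$ density shows that it is holomorphic on $\operatorname{Re}q>0$. Hence $\rho$ is holomorphic near $1$. For real $q>0$ we have $\gamma M(q)^2\le\Psi(q)$, so $0<\rho(q)<1$.

### B.1 The infinite-width network

**Lemma 7.** The maps $\Psi$ and $M$ are Lipschitz on $[0,\infty)$. Moreover $\Psi(1)=1$, $\lambda:=\Psi'(1)>1$, and $\rho'(1)>0$.

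*Proof.* The claims that $M$ is Lipschitz and that $\Psi(1)=1$ are immediate. By the symmetry of $Z$,
$$\frac{\Psi(q)}q=\frac\gamma2\,\mathbb E\Big[Z^2\Big(\Phi(\sqrt q|Z|)^2+\big(1-\Phi(\sqrt q|Z|)\big)^2\Big)\Big].$$
The function $u^2+(1-u)^2$ is at least $1/2$, so $\gamma\le4$. Its derivative is positive for $u>1/2$. Thus $\Psi(q)/q$ has positive derivative, and $\lambda>1$.

Next, $\Psi'(q)=\gamma\,\mathbb E[Z^2\Phi(\sqrt qZ)\sigma'(\sqrt qZ)]$ and $\mathbb E[Z^2\Phi(\sqrt qZ)]=1/2$. Hence $|\Psi'|\le5/2$. Finally, $\rho'(1)/\rho(1)=(3-\lambda)/2>0$. ∎

Let $b$ be a standard Gaussian independent of $Z$. For a polynomial $\psi$ and $\mu^2\le Q$, define
$$\Gamma_\psi(\mu,Q)=\mathbb E\Big[\psi(b)\,\sigma\big(\mu b+\sqrt{Q-\mu^2}\,Z\big)\Big].$$

**Lemma 8.** For every real polynomial $p$ of degree $D$ there is a polynomial $\psi$ with $\|\psi(b)\|_{L^4}\le C^{D+1}\|p\|_1$ such that
$$\Gamma_\psi(\mu,Q)=\frac{Q\,p(w)+2w\,p'(w)}{\sqrt{1+Q}},\qquad\text{where } w=\frac{\mu^2}{1+Q}.$$

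*Proof.* Let $\mathrm{He}_j$ be the monic Hermite polynomials, and put $\kappa_j=\prod_{i=0}^{j-1}(1-2i)$. Integration by parts and the heat equation give
$$\Gamma_{\mathrm{He}_{2j}}(\mu,Q)=\mu^{2j}\,\mathbb E\,\sigma^{(2j)}(\sqrt QZ)=\mu^{2j}\,2^jM^{(j)}(Q).$$
Since $\sqrt{2\pi}\,M(Q)=(1+Q)^{1/2}-(1+Q)^{-1/2}$, this equals
$$\frac{\kappa_j\,w^j\,(Q+2j)}{\sqrt{2\pi(1+Q)}} .$$
For $p=\sum_jp_jw^j$, take $\psi=\sqrt{2\pi}\sum_jp_j\mathrm{He}_{2j}/\kappa_j$. By hypercontractivity,
$$\|\mathrm{He}_{2j}(b)\|_{L^4}\le3^j\sqrt{(2j)!}\le6^jj!.$$
As $|\kappa_j|\ge(j-1)!$ for $j\ge1$, the norm bound follows. ∎

For an input $x$, put $q_1=\|\bar x\|^2/2=1+H\tau/2$ and $q_{i+1}=\Psi(q_i)$. Given $n$, put $\mu=\sqrt\gamma\,M(q_{n-1})$.

**Lemma 9.** There is $n\ge2$, of order $\log(1/H)$ and depending only on $H$, with the following property. For $P$ and $\epsilon$ as in Theorem 1, some polynomial $\psi$ satisfies $\|\psi(b)\|_{L^4}\le R^C$ and
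$$|\Gamma_\psi(\mu,q_n)-P(\tau)|\le\epsilon/4\qquad\text{whenever }|\tau|\le1 .$$

*Proof.* **Inverting the magnification.** We use the estimate behind Koenigs' linearization theorem. The local inverse of $\Psi$ at $1$ satisfies
$$|\Psi^{-1}(q)-1|=\lambda^{-1}|q-1|\,\big(1+O(|q-1|)\big).$$
On a small complex disc $U$ centered at $1$ it is a contraction, so the error terms along an orbit have a geometric sum. After shrinking $U$, we have $\operatorname{Re}\Psi>0$ on $U$ and
$$\tfrac12\lambda^{-i}|q-1|\le|\Psi^{-i}(q)-1|\le2\lambda^{-i}|q-1|\qquad(q\in U,\ i\ge0). \tag{2}$$

Let $w_*=\rho(1)$. Since $\rho'(1)\ne0$, the map $\rho$ has a local holomorphic inverse $\chi$ with $\chi(w_*)=1$. Choose a closed disc $\Delta=\{|w-w_*|\le4r_0\}$ that avoids $0$, near which $\chi$ is defined and takes values in $U$. Choose $c_0>0$ with
$$I_0:=[1-c_0,1+c_0]\subseteq\chi\big([w_*-r_0,w_*+r_0]\big).$$
None of these choices depends on $H$ or $P$.

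Let $n$ be the largest integer with $\lambda^{n-2}H\le c_0$. By (2), the interval $\Psi^{-(n-2)}(I_0)$ contains $[1-H/2,1+H/2]$. So $|\tau|\le1$ implies $q_{n-1}\in I_0$ and $P(\tau)=G(q_{n-1})$, where
$$G(q)=P\Big(\frac2H\big(\Psi^{-(n-2)}(q)-1\big)\Big).$$
Since $\lambda^{n-1}H>c_0$, (2) bounds the argument of $P$ by a constant on all of $U$. Hence $G$ is holomorphic on $U$, with $|G|\le BC^k$.

**Solving for the readout.** Put $Q=\Psi\circ\chi$, and consider on $\Delta$ the equation
$$2w\,p'(w)+Q(w)\,p(w)=\sqrt{1+Q(w)}\;G(\chi(w)),\qquad p(w_*)=0. \tag{3}$$
Its integrating factor $\exp\int_{w_*}^wQ(v)/(2v)\,dv$ is a fixed holomorphic function, bounded and bounded away from zero on $\Delta$. So the solution is holomorphic on $\Delta$, real on the real axis, and bounded by $BC^{k+1}$.

Let $\tilde p$ be its Taylor polynomial of degree $D$ at $w_*$. Cauchy's estimates give $\|\tilde p\|_1\le BC^{k+D+1}$ and
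$$|p-\tilde p|+|p'-\tilde p'|\le BC^{k+1}2^{-D}\qquad\text{for }|w-w_*|\le r_0 .$$
Apply Lemma 8 to $\tilde p$. For $|\tau|\le1$, the relevant point is $w=\mu^2/(1+q_n)=\rho(q_{n-1})$. It satisfies $|w-w_*|\le r_0$, $\chi(w)=q_{n-1}$ and $Q(w)=q_n$. By (3),
$$|\Gamma_\psi(\mu,q_n)-G(q_{n-1})|\le BC^{k+1}2^{-D}.$$
A degree $D=O(\log R)$ makes this at most $\epsilon/4$ and gives $\|\psi(b)\|_{L^4}\le R^C$. ∎

### B.2 Finite width

Write $\phi_W(x)=h_n(x)/\sqrt m$, and note that $C^n\le R^{O(1)}$.

**Lemma 10.** There is a vector $u\in\mathbb R^m$, determined by $\psi$ and the initialization, such that $\mathbb E\|u\|^2\le R^C$ and, for every $\|x\|\le2$,
$$\mathbb E\,\big|\langle u,\phi_{W^0}(x)\rangle-\Gamma_\psi(\mu,q_n)\big|\le R^Cm^{-1/4}.$$

*Proof.* Define $\hat q_i$ by (1), and let $\hat\mu=\frac{\sqrt\gamma}m\sum_jh_{n-1,j}$. Given the layers before $W_i$, the variable $\hat q_{i+1}$ has mean $\Psi(\hat q_i)$ and variance at most $C\hat q_i^2/m$. Given the layers before $W_{n-1}$, the variable $\hat\mu$ has mean $\sqrt\gamma M(\hat q_{n-1})$ and variance at most $C\hat q_{n-1}/m$. Since $\Psi$ and $M$ are Lipschitz, induction gives
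$$\|\hat q_i\|_{L^2}\le C^i,\qquad\|\hat q_i-q_i\|_{L^2}\le\frac{C^i}{\sqrt m},\qquad\|\hat\mu-\mu\|_{L^2}\le\frac{C^n}{\sqrt m}. \tag{4}$$

Let $b_j$ be the sum of row $j$ of $W_n$, divided by $\sqrt\gamma$. Set $u_j=\psi(b_j)/\sqrt m$, so that $\mathbb E\|u\|^2=\mathbb E\,\psi(b)^2$.

Given the earlier layers, the pairs $(b_j,z_{n,j})$ are i.i.d. centered Gaussians with variances $1$ and $\hat q_n$ and covariance $\hat\mu$. Therefore
$$\langle u,\phi_{W^0}(x)\rangle=\frac1m\sum_j\psi(b_j)\,\sigma(z_{n,j})$$
has conditional mean $\Gamma_\psi(\hat\mu,\hat q_n)$ and conditional variance at most $2\|\psi(b)\|_{L^4}^2\,\hat q_n/m$. Since $\sigma$ is Lipschitz,
$$|\Gamma_\psi(\hat\mu,\hat q_n)-\Gamma_\psi(\mu,q_n)|\le2\|\psi(b)\|_{L^2}\Big(|\hat\mu-\mu|+|\hat q_n-q_n-\hat\mu^2+\mu^2|^{1/2}\Big).$$
Take expectations and apply (4). ∎

### B.3 Training

Let $L_P$ be the expectation on the right side of Theorem 1. Put $A=R^{C_1}$, where $C_1$ is a sufficiently large constant. In particular $A\ge100/\epsilon$. By Lemmas 6 and 10 and Markov's inequality, the following hold together with probability at least $1-\epsilon$:

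- $\|u\|\le A$;
- for all $x$, the map $W\mapsto\phi_W(x)$ is bounded by $A$ and $A$-Lipschitz on $B_1(W^0)$;
- $\mathbb E_x|\langle u,\phi_{W^0}(x)\rangle-\Gamma_\psi(\mu,q_n)|\le Am^{-1/4}$.

Fix such an initialization. Write $v=\sqrt m\,a$, so that $g_\theta=\langle v,\phi_W\rangle$. Let $F_t(v)$ be the loss of $\langle v,\phi_{W^t}\rangle$, which is convex in $v$. For large $C_0$, Lemma 9 gives
$$F_0(u)\le L_P+\epsilon/4+Am^{-1/4}+R^{-C_0}(1+A^2)\le L_P+\epsilon/2 .$$
We may also assume $m\ge32A^{18}$.

Take $\eta_0=A^{-4}$, $\eta=\eta_0/m$ and $T=\lceil A^8\rceil$. The update of $v$ is a subgradient step on $F_t$ with step size $\eta_0$. While $W\in B_1(W^0)$, the gradient in $v$ has norm at most $A$, and the gradient in $W$ has norm at most $A\|v\|$. By induction, for $t\le T$,
$$\|v_t\|\le2A^5,\qquad\|W^t-W^0\|\le4A^{10}/m\le1 .$$
Hence $|F_t-F_0|\le8A^{16}/m\le A^{-2}/4$ on the ball $\|v\|\le2A^5$. For every $v$ in this ball, the subgradient inequality gives
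$$F_0(v_t)-F_0(v)\le\frac{\|v_t-v\|^2-\|v_{t+1}-v\|^2}{2\eta_0}+A^{-2}. \tag{5}$$

We pass to the last iterate as in Shamir and Zhang (2013). Let $S_j$ be the average of $F_0(v_t)$ over $T-j\le t\le T$. Summing (5) with $v=u$ gives $S_T\le F_0(u)+2A^{-2}$. Summing it from $T-j$ to $T$ with $v=v_{T-j}$ gives $S_j\le F_0(v_{T-j})+A^{-2}$. Therefore
$$jS_{j-1}=(j+1)S_j-F_0(v_{T-j})\le jS_j+A^{-2}.$$
It follows that $F_0(v_T)=S_0\le S_T+A^{-2}(1+\log T)$, and so
$$F_T(v_T)\le F_0(u)+A^{-2}(4+\log T)\le L_P+\epsilon .$$

For SGD, the bounds on $v_t$ and $W^t$ hold for every sequence of examples. Inequality (5) holds in conditional expectation whenever $v$ is determined by the past. The rest of the argument is unchanged after taking expectations. ∎

## Appendix C. Proof of Theorem 2

Write $s=\|x\|^2$. Call $(f,\mathcal D)$ *$\nu$-balanced* if $\mathcal D$ is rotation invariant, $f$ depends only on $s$, and some interval $I\subseteq[1-d^{-1/3},1+d^{-1/3}]$ satisfies
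$$\mathbb P(s\notin I)\le d^{-\nu},\qquad\mathbb E\big[f(x)\,s^j\,\mathbf 1_{s\in I}\big]=0\quad(0\le j<\nu).$$

**Lemma 11.** The Gaussian example is $J$-balanced and the spheres example is $d$-balanced. Thus $K=\min\{d^\nu,e^d\}$ in both.

In each example there is also $H=d^{-\Theta(1)}$ for which $\mathbb P(|\tau|>1)$ is negligible and the following holds. For every fixed $b$, some polynomial $P$ of degree at most $J$ has $\|P\|_1\le\mathrm{poly}(d)$ and $L_P\le d^{-b}/2$.

*Proof.* **Gaussian inputs.** The chi-square tail bound gives
$$\mathbb P(|\tau|>1)\le2e^{-(\log d)^2/8}\le d^{-J}.$$
Let $\varpi$ be the density of $\tau$. Differentiating the objective that defines $P_d$ gives
$$\int_{-1}^1\operatorname{sign}(P_d)\,S\,\varpi=0\qquad\text{for all polynomials }S\text{ of degree less than }J. \tag{6}$$
This proves balance. It also shows that $P_d$ has $J$ simple roots in $(-1,1)$. Otherwise, the product of the linear factors at its sign changes in that interval would violate (6).

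We next bound the gaps between the roots. On $[-1,1]$, the density $\varpi$ is proportional to $s^{d/2-1}e^{-ds/2}$, so $|(\log\varpi)'|\le C\log^2d$. It therefore varies by a constant factor on any subinterval $I'$ of length $1/\log^2d$.

For $\deg S\le J$, the Markov brothers' inequality states that $\max_{I'}|S'|\le(2J^2/|I'|)\max_{I'}|S|$. It implies $\max_{I'}|S|\le CJ^2|I'|^{-1}\int_{I'}|S|$. Consequently
$$\max_{[-1,1]}|S|\varpi\le C\log^4d\int_{-1}^1|S|\varpi . \tag{7}$$
For adjacent roots $\tau_1<\tau_2$, take $S=P_d/((\tau-\tau_1)(\tau-\tau_2))$. By (6), exactly half of $\int_{-1}^1|S|\varpi$ comes from $(\tau_1,\tau_2)$. By (7), $\tau_2-\tau_1\ge c/\log^4d$.

At distance at least $\beta$ from all the roots, we therefore have
$$|P_d|\ge\beta\,(c/\log^4d)^{J-1}\ge\beta d^{-5}.$$
Take $\beta=d^{-b-1}$ and $P=d^5P_d/\beta$. Then $\|P\|_1\le2^Jd^{b+6}$. The loss of $P$ is at most $1$ everywhere, and it vanishes except within distance $\beta$ of a root. By (7) with $S=1$, we get $L_P\le CJ\beta\log^4d\le d^{-b}/2$.

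**Concentric spheres.** The $w_y$ are the weights of a divided difference on $d+J+1$ nodes. So $\sum_yw_yy^j=0$ for $j<d+J$, which proves balance with $I=[1,1+1/d]$.

The use of square nodes comes from the dual polynomial of Špalek (2008). We have $|w_0|^{-1}=J!\,d^d(d!)^2$ and
$$|w_{di^2}|^{-1}=d^{d-1}\,\frac{(d+i)!\,(d-i)!}{2i^2}\prod_{j=0}^J(di^2-j).$$
Since $(d+i)!(d-i)!\ge(d!)^2$,
$$\frac{|w_{di^2}|}{|w_0|}\le\frac{2\,J!}{\prod_{j=1}^J(di^2-j)}\le2\Big(\frac{2J}{di^2}\Big)^J .$$
With $H=Jd^{-4}$ we have $\tau=y/J$. Thus $\mathbb P(|\tau|>1)\le4(2J/d)^J$, which is negligible.

Let $P$ interpolate the labels at $0,1/J,\dots,1$. Then $L_P=0$, and Lagrange's formula gives $\|P\|_1\le(J+1)(2J)^J\le\mathrm{poly}(d)$. ∎

**Part 1.** Apply Theorem 1 to the polynomial of Lemma 11, with $\epsilon=d^{-b}/2$. Here $R$ is polynomial in $d$, so the condition on $\mathbb P(|\tau|>1)$ holds.

**Part 2.** Let $G$ be holomorphic and bounded by $1$ on the disc $|s-1|\le1/10$. Subtracting its Taylor polynomial of degree $\nu-1$ and using balance, we get
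$$\big|\mathbb E[f(x)\,G(s)\,\mathbf 1_{s\in I}]\big|\le2(10d^{-1/3})^\nu\le d^{-\nu/4}. \tag{8}$$

Let $e$ be a unit vector, and let $|\xi|\le1$ on $[-2,2]$. Given $s$, the variable $\langle e,x\rangle$ has density
$$p_s(y)=c_d\,s^{-1/2}(1-y^2/s)^{(d-3)/2},\qquad c_d\le\sqrt d .$$
For $|y|\le1/2$ and complex $s$ with $|s-1|\le1/10$, the number $1-y^2/s$ has positive real part and modulus at most $1$. So $p_s(y)$ is holomorphic in $s$ and bounded by $2\sqrt d$.

Apply (8) for each such $y$, and integrate against $\xi(y)$. For $|y|>1/2$, use the bound $\mathbb P(|\omega_1|\ge\alpha)\le2e^{-d\alpha^2/2}$ for $\omega$ uniform on the unit sphere. This gives
$$\big|\mathbb E[f(x)\,\xi(\langle e,x\rangle)]\big|\le d^{-\nu}+2e^{-d/10}+2\sqrt d\,d^{-\nu/4}\le C\sqrt d\,K^{-1/10}.$$

A two-layer network of size $B$ is a sum of at most $B+1$ ridge functions, each bounded by $4\sqrt d\,B^2$ on the support. Its correlation with $f$ is therefore at most $CdB^3K^{-1/10}$. Since $K$ is super-polynomial, this is at most $K^{-1/20}$ when $B\le K^{1/100}$. The claim follows from $\ell(y,\hat y)\ge1-y\hat y$.

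**Part 3.** By piecewise linear interpolation of the square, one hidden ReLU layer of polynomial size computes $s=\sum_ix_i^2$ to any inverse-polynomial accuracy. Clip $P(\tau)$ to $[-1,1]$, and extend it by constants outside $|\tau|\le1$. The result is a polynomially Lipschitz function of $s$, with loss at most $L_P+2\mathbb P(|\tau|>1)$. A second hidden layer of polynomial size interpolates it to the required accuracy. ∎

## Appendix D. Proof of Theorem 3

For a regular model, define
$$\mathcal A(W)=\mathbb E_x[f(x)h_W(x)],\qquad\mathcal K(x,x')=\mathbb E\langle h_{W^0}(x),h_{W^0}(x')\rangle,$$
$$\delta^2=\mathbb E\|\mathcal A(W^0)\|^2=\mathbb E_{x,x'}\big[f(x)f(x')\,\mathcal K(x,x')\big]. \tag{9}$$

**Lemma 12.** Let $N\ge\max\{10,\Lambda,\dim W,\eta T\}$. Suppose that $\zeta\le N^{-7}$ and $\delta\le N^{-14}$. Then with probability at least $1-4/N$, we have $|g_{\theta_t}(x)|\le N^{-6}$ for all $t\le T$ and $\|x\|\le2$.

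*Proof.* Put $r=N^{-7}$, so that $\delta\le r^2$. Let $E$ be the random set of inputs for which the event in (R2) fails. Its expected measure is at most $2Nr$.

The density of $W^0+re_j$ relative to that of $W^0$ has second moment at most $e^{r^2\Lambda^2}\le4$. By Cauchy–Schwarz, $\mathbb E\|\mathcal A(W^0+re_j)\|\le2\delta$. So with probability at least $1-4/N$, the event in (R1) holds and
$$\mathcal D(E)\le2N^2r,\qquad\|\mathcal A(W^0)\|\le N\delta,\qquad\sum_j\|\mathcal A(W^0+re_j)\|\le2N^2\delta .$$

Split $\mathcal A=\mathcal A_1+\mathcal A_2$ into the contributions of $x\notin E$ and $x\in E$. On $B_r(W^0)$, the map $\mathcal A_1$ has an $N$-Lipschitz derivative, and $\mathcal A_2$ is $\beta$-Lipschitz with $\beta=2N^3r$. Comparing each partial derivative with a difference quotient gives
$$\|D\mathcal A_1(W^0)\|\le\sum_j\Big(\frac{\|\mathcal A(W^0+re_j)\|+\|\mathcal A(W^0)\|}r+\beta+Nr\Big)\le(2N^4+4N^2)\,r .$$
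Adding $Nr+\beta$, we see that $\mathcal A$ is $3N^{-3}$-Lipschitz on $B_r(W^0)$. The same splitting shows that the $f$-weighted average of the Jacobians used by gradient descent has norm at most $3N^{-3}$ there.

Whenever $\|\theta-\theta_0\|\le r$, we have $|g_\theta|\le Nr<1$, so the hinge loss is in its linear part. The gradient in $a$ is then $-\mathcal A(W)$, and the full gradient has norm at most
$$N\delta+6N^{-3}r\le r/N .$$
Since $\eta T\le N$, the iterates never leave this ball. ∎

**Part 1.** By positive homogeneity, $h_n(x)=\|\bar x\|\,F(W_1\bar x/\|\bar x\|)$, where $F$ is independent of $W_1$. The Hermite expansion of $F$ gives
$$\mathcal K(x,x')=\|\bar x\|\|\bar x'\|\sum_{j\ge0}\alpha_j\Big(\frac{\langle\bar x,\bar x'\rangle}{\|\bar x\|\|\bar x'\|}\Big)^j,\qquad\alpha_j\ge0,\quad\sum_j\alpha_j=\frac m4 .$$

Write $x=\sqrt s\,\omega$ and $x'=\sqrt{s'}\,\omega'$. In (9), discarding the events $s\notin I$, $s'\notin I$ and $|\langle\omega,\omega'\rangle|>1/2$ costs at most $Cm(d^{-\nu}+e^{-d/8})$.

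Fix any remaining $s',\omega,\omega'$. For complex $s$ with $|s-1|\le1/10$, the argument of the series satisfies
$$\left|\frac{1+\sqrt{ss'}\,\langle\omega,\omega'\rangle}{\sqrt{(1+s)(1+s')}}\right|\le\frac{1.55}{1.9}<1 .$$
So $\mathcal K$ is holomorphic in $s$ and bounded by $Cm$. By (8), $\delta^2\le CmK^{-1/8}$.

Take $N=K^{c_1}$ for a small constant $c_1$, and then take $c$ much smaller than $c_1$. By Lemma 6 and $m>d\ge\log K$, all the hypotheses of Lemma 12 hold. The claim follows.

**Part 2.** Fix an integer $j\ge1$ and a unit vector $\omega$. View the network at $x=\sqrt s\,\omega$ as a function of $s\in[1/2,3/2]$. Put
$$\beta_i=\sup_s\ \max_{1\le l\le j}\ \|\partial_s^lz_{i,1}\|_{L^{2j/l}}^{1/l},$$
where the norms are over the initialization. Constants $C_j$ may depend on $j$ and $\sigma$. Clearly $\beta_1\le C_j$.

Faà di Bruno's formula and Hölder's inequality give $\|\partial_s^lh_{i,1}\|_{L^{2j/l}}\le C_j\beta_i^l$. Given the earlier layers, $\partial_s^lz_{i+1,1}$ is a centered Gaussian with variance $\gamma\|\partial_s^lh_i\|^2/m$. The coordinates of $h_i$ are identically distributed, so Minkowski's inequality gives $\beta_{i+1}\le C_j\beta_i$. After enlarging $C_j$,
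$$\big(\mathbb E\|\partial_s^jh_n\|^2\big)^{1/2}\le\sqrt m\,C_j^n .$$

For large $d$ we have $j\le\nu$. Taylor's formula with integral remainder and balance then give
$$\delta\le\sqrt m\,C_j^n\big(d^{-j/3}+d^{-\nu}\big).$$
Here $m$ is polynomial, $C_j^n=d^{o(1)}$, and $j$ is arbitrary. So $\delta$ is negligible. Lemma 12 now applies with every sufficiently large polynomial $N$, which excludes weak learning. ∎

## Appendix E. Proof of Theorem 4

Suppose that gradient descent weakly learns $(f,\mathcal D)$. Lemma 12, with a sufficiently large polynomial $N$, forces $\delta>N^{-14}$. By (9), some $x'$ satisfies
$$|\mathbb E_x[f(x)\mathcal K(x,x')]|\ge\delta^2 .$$
Let $e$ be a unit vector whose span contains $x'$.

By (R3), the function $\mathcal K(\cdot,x')$ is bounded by $\Lambda^2$ and is $\Lambda^2$-Lipschitz. Since $W_1$ has i.i.d. Gaussian entries, it is also invariant under orthogonal maps that fix $e$. Hence
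$$\mathcal K(x,x')=G\big(\langle e,x\rangle,\ \|x\|^2-\langle e,x\rangle^2\big),$$
where $G$ is a function of two variables that is $\tfrac12$-Hölder with constant $C\Lambda^2$.

Extend $G$ to a square with the same Hölder constant, and then periodically by reflection. A Fejér mean of polynomial degree approximates it uniformly within $\delta^2/4$. This mean is a sum of polynomially many terms, each a polynomially Lipschitz function of one linear form. One hidden ReLU layer of polynomial size therefore approximates it to any inverse-polynomial accuracy.

A preceding hidden layer computes the two arguments of $G$ to any inverse-polynomial accuracy, as in the proof of Theorem 2(3). We obtain a three-layer network $g$ of polynomial size with $|g-\mathcal K(\cdot,x')|\le\delta^2/2$.

Since $\delta\le\Lambda$, we have $|g|\le2\Lambda^2$. The networks $\pm g/(2\Lambda^2)$ thus take values in $[-1,1]$, where the hinge loss is linear. One of them has loss at most $1-\delta^2/(4\Lambda^2)$. ∎
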